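\documentclass[10pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\ind}{\mathbf{1}}
\newcommand{\UQ}{\mathbb{U}_{\mathrm{Q}}}
\newcommand{\Uref}{U_{\mathrm{ref}}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\snorm}[1]{\lVert #1 \rVert_\sigma}
\newcommand{\Otil}{\widetilde{O}}
\newcommand{\iu}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}

\title{\bfseries An Elementary Proof of the Margin Bound for\\
Quantum Neural Networks with Trainable Encodings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Margin bounds relate the error of a classifier on new data to the confidence of its predictions on the training sample. Ryu, Hur, and Park recently proved such a bound for quantum neural networks with a trainable data encoding, using Rademacher complexity, Maurey sparsification, and Dudley's entropy integral. We give a proof of about one page that needs none of these tools and quotes no result from learning theory. Because class probabilities are linear in the density matrix, the perceptron approximates them by a short signed sum of the encoded data points, and it suffices to count these sums. The argument treats all parameter regimes at once and has explicit constants. It also strengthens the theorem: the factor $\sqrt n$ for $n$ qubits disappears, and the $(2,1)$-norm radius $b$ of the unitary class is replaced by its Frobenius radius, which is at most $\min\{b,\sqrt{2b}\}$.
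\end{abstract}

\section{Introduction}
\label{sec:intro}

A quantum neural network (QNN) classifies a classical input by encoding it in a quantum state, applying a trained unitary, and measuring. A basic question in quantum machine learning (QML) is how many examples such a model needs before its training performance can be trusted. Parameter counts give one answer \citep{caro2022generalization}. Margins give another, which takes into account how clearly the trained model separates the classes \citep{hur2025margins}.

\citet{ryu2026margin} proved a margin bound for QNNs in which the encoding is trained as well. For $n$ qubits, $L$ encoding parameters, $m$ examples, and margin level $\gamma$, its complexity term is $\Otil\big((bE/\gamma)\sqrt{n/m}+\sqrt{L/m}\big)$, where $b$ is the radius of the unitary class and $E$ depends on the measurement (Theorem~\ref{thm:rhp} below).

Their proof, the only one we know of, approximates the \emph{output states} of the circuit in mean square. It starts from the Rademacher bound for the ramp loss and reduces it to a matrix covering problem. It then separates the encoding from the unitary, imports a complex Maurey covering bound from \citet{hur2025margins}, and evaluates Dudley's integral with a tuned cutoff. Small samples and small unitary classes are handled by two further arguments.

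Much of this work is unnecessary if one approximates the \emph{class probabilities} instead. These are scalar linear functions of the encoded density matrix, so the perceptron approximates them at every sample point simultaneously. Such a pointwise approximation is needed at only one accuracy, $\gamma/4$. This observation leads to the following results.
\begin{itemize}
\item We prove the main theorem of \citet{ryu2026margin} from first principles, for arbitrary POVMs and any number of classes. The proof rounds the encoding parameters, runs the perceptron, and compares the sample with an independent copy. The only probabilistic inequalities it uses are those of Jensen and Markov.
\item The same proof yields an explicit bound in terms of the Frobenius radius, with no factor $\sqrt n$ (Theorem~\ref{thm:main}). For large $b$, the dependence on $b$ improves to $\sqrt b$ (Corollary~\ref{cor:b}). Fixed encodings and fixed classifiers are the special cases $L=0$ and $b=0$.
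\end{itemize}

\section{Related Work}
\label{sec:related}

\paragraph{Margins and the perceptron in classical learning.}
The tools we use are classical, and we reprove them only to keep the argument self-contained. Lemma~\ref{lem:perceptron} is a form of the perceptron convergence argument \citep{novikoff1962}. The idea of turning mistake bounds into sup-norm covers of linear classes is taken from \citet{zhang2002covering}, which is the closest precedent for our method. The double sample goes back to \citet{vapnik1971}, and its use with a sup-norm cover at the margin scale follows \citet{bartlett1998}. For multiclass problems, \citet{zhang2004multi} covered the classes separately, as we do, and \citet{lei2019} covered them jointly. \citet{srebro2006} obtained an additive cost for learning a kernel by multiplying a cover of the kernel family with a cover for each fixed kernel. A trainable encoding plays the same role here.

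\paragraph{Quantum models as linear classifiers.}
That a variational classifier is linear in the encoded density matrix is well known \citep{havlicek2019,schuld2021kernel}. \citet{gyurik2023} used this fact to bound the fat-shattering dimension by the Frobenius norm of the observable; see also \citet{banchi2023}. That norm can be as large as $2^{n/2}$ however small the unitary class is. We apply the linear viewpoint to the \emph{difference} between the trained observable and a reference observable, whose Frobenius norm is controlled by the radius of the class.

\paragraph{Margin bounds in QML.}
\citet{hur2025margins} adapted the matrix covering method of \citet{bartlett2017} to QNNs with quantum inputs, and \citet{ryu2026margin} extended it to trainable encodings. From the latter proof we keep the grid on the encoding parameters, its telescoping estimate, and the idea of treating the unitary class once per grid point. \citet{rodriguez2026pac} proved PAC-Bayesian margin bounds for layered quantum channels. These are stated in terms of the sparsity and norms of channel weight matrices, rather than the quantities considered here.

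\section{Preliminaries}
\label{sec:prelim}

We write $\snorm{\cdot}$ for the spectral norm and $\|\cdot\|_2$ for the Euclidean norm of a vector or the Frobenius norm of a matrix. If the columns of $A$ have Euclidean norms $d_j$, then $\|A\|_{2,1}=\sum_j d_j$.

\paragraph{QNNs with trainable encodings.}
Let $N=2^n$ with $n\ge1$. An input $x$ is encoded as the unit vector
\begin{equation}
\label{eq:encoding}
\psi(x;\phi)=\Big(\prod_{j=1}^L e^{\iu H_j\phi_j}\,W_j(x)\Big)W_0(x)\,|0\rangle^{\otimes n}\in\mathbb C^N,
\qquad \phi\in[-\pi,\pi]^L,
\end{equation}
with fixed Hermitian matrices $H_j$ and fixed unitary-valued maps $W_j$. A unitary $U$ from a class $\UQ$ is then applied, and a positive operator-valued measurement (POVM) $\{E_c\}_{c=1}^k$, $k\ge2$, gives the class probabilities
\begin{equation*}
h_{U,\phi}(x)_c=\psi(x;\phi)^\dagger\,U^\dagger E_cU\,\psi(x;\phi).
\end{equation*}
The hypothesis class is $\cG=\{h_{U,\phi}:U\in\UQ,\ \phi\in[-\pi,\pi]^L\}$. We fix a reference unitary $\Uref$ and put
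\begin{equation*}
E=\Big(\sum_{c=1}^k\snorm{E_c}^2\Big)^{1/2},
\qquad
H=\Big(\sum_{j=1}^L\snorm{H_j}^2\Big)^{1/2}.
\end{equation*}

\paragraph{Margins.}
The margin of $v\in\mathbb R^k$ at the label $y$ is $\cM(v,y)=v_y-\max_{c\ne y}v_c$. Given independent examples $(x_1,y_1),\dots,(x_m,y_m)$ from a distribution $\cD$, the risk and the empirical margin loss of $h$ are
\begin{equation*}
R(h)=\Pr_{(x,y)\sim\cD}\big[\arg\max\nolimits_c h(x)_c\ne y\big],
\qquad
\widehat R_\gamma(h)=\frac1m\sum_{i=1}^m\ind\big(\cM(h(x_i),y_i)\le\gamma\big).
\end{equation*}
Ties may be broken by any fixed rule.

\paragraph{Margin bound for trainable encodings.}
The result to be reproved is the following.

\begin{theorem}[{\citealp[Theorem~2]{ryu2026margin}}]
\label{thm:rhp}
Let $b>0$ satisfy $\|U-\Uref\|_{2,1}\le b$ for all $U\in\UQ$, and fix $\gamma>0$ and $0<\delta<1$. With probability at least $1-\delta$, simultaneously for all $h\in\cG$,
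\begin{equation*}
R(h)\le\widehat R_\gamma(h)+\Otil\left(\frac{bE}{\gamma}\sqrt{\frac nm}+\sqrt{\frac Lm}+\sqrt{\frac{\ln(2/\delta)}m}\right).
\end{equation*}
\end{theorem}

Here $\Otil$ hides logarithms of $\gamma\sqrt m/(bE\sqrt n)$ and of $EH\sqrt L/\gamma$.

\section{Margin Bounds via the Perceptron}
\label{sec:theory}

We prove the following explicit statement.

\begin{theorem}
\label{thm:main}
Let $\beta\ge0$ satisfy $\|U-\Uref\|_2\le\beta$ for all $U\in\UQ$, and fix $m\ge1$, $\gamma>0$, and $0<\delta<1$. Define
\begin{equation}
\label{eq:K}
K=\frac{256\,\beta^2E^2}{\gamma^2}\ln(4m+1)+L\ln\Big(1+\frac{16\pi EH\sqrt L}{\gamma}\Big).
\end{equation}
With probability at least $1-\delta$, simultaneously for all $h\in\cG$,
\begin{equation*}
R(h)\le\widehat R_\gamma(h)+\sqrt{\frac{2\,(K+\ln(1/\delta))}{m}}.
\end{equation*}
\end{theorem}

A bound on the $(2,1)$-norm gives a bound on the Frobenius norm, and hence the next corollary.

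\begin{corollary}
\label{cor:b}
In the setting of Theorem~\ref{thm:rhp}, with $b=0$ also allowed, with probability at least $1-\delta$ all $h\in\cG$ satisfy
\begin{equation}
\label{eq:cor}
\begin{split}
R(h)\le\widehat R_\gamma(h)
&+\frac{23\,E\min\{b,\sqrt{2b}\}}{\gamma}\sqrt{\frac{\ln(4m+1)}m}\\
&+\sqrt{\frac{2L}m\ln\Big(1+\frac{16\pi EH\sqrt L}\gamma\Big)}
+\sqrt{\frac{2\ln(1/\delta)}m}.
\end{split}
\end{equation}
In particular, Theorem~\ref{thm:rhp} holds.
\end{corollary}

\begin{proof}
The column norms $d_j$ of $U-\Uref$ satisfy $\sum_jd_j\le b$ and $d_j\le2$, so $\|U-\Uref\|_2^2=\sum_jd_j^2\le\min\{b^2,2b\}$. Apply Theorem~\ref{thm:main} with $\beta=\min\{b,\sqrt{2b}\}$, and use subadditivity of the square root and $\sqrt{512}<23$.
\end{proof}

The number of qubits does not appear explicitly in these bounds, although the radii $\beta$ and $b$ may themselves grow with it. Taking $L=0$ gives the bound for fixed encodings, and thus for pure-state quantum data \citep{hur2025margins}. Taking $b=0$ gives the encoder-only bound of \citet[Corollary~1]{ryu2026margin}. Appendix~\ref{app:logs}, which is not needed for any of these statements, checks that the logarithms hidden in Theorem~\ref{thm:rhp} can be matched as well.

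\paragraph{Proof sketch.}
Appendix~\ref{app:proof} contains the complete proof. Its central claim is that, on any $2m$ inputs, the whole class $\cG$ is described to accuracy $\gamma/4$ by a short list of score tables.

\begin{lemma}[Score tables]
\label{lem:tables}
For any $2m$ inputs $x_i$, there is a list of at most $e^K$ real $2m\times k$ tables such that every $h\in\cG$ has a table $(s_{ic})$ in the list with $|h(x_i)_c-s_{ic}|\le\gamma/4$ for all $i$ and $c$.
\end{lemma}

(1)~Rounding $\phi$ to a grid changes each class probability by at most $\gamma/8$. The size of the grid accounts for the second term of $K$. (2)~For a fixed grid point, $U$ affects class $c$ only through $U^\dagger E_cU-\Uref^\dagger E_c\Uref$, whose Frobenius norm is at most $2\beta\snorm{E_c}$. The perceptron replaces this matrix by a scaled signed sum of $O(\beta^2\snorm{E_c}^2/\gamma^2)$ encoded density matrices. Counting these sums gives the first term of $K$. (3)~Swapping the training points at random with those of an independent copy turns Lemma~\ref{lem:tables} into the risk bound.

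\section{Conclusion}
\label{sec:conclusion}

The margin bound for QNNs with trainable encodings follows from counting perceptron updates on density matrices. The count also explains the form of the bound. Class $c$ needs a number of updates proportional to $\snorm{E_c}^2$, which produces the constant $E$. Each update names a data point and a sign, so the dimension of the Hilbert space plays no role. The encoding contributes the cost of naming one grid point.

The product form \eqref{eq:encoding} is used only to construct that grid. The proof therefore applies to any family of encoders with a finite net that approximates the encoded states uniformly to accuracy $\gamma/(16E)$, with the logarithm of its size as the second term of $K$. Finding small nets for the neural encoders used in practice is a separate problem, which we have not addressed.

\clearpage
\appendix

\section{Proof of Theorem~\ref{thm:main}}
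\label{app:proof}

\subsection{Perceptron Approximation}

\begin{lemma}
\label{lem:perceptron}
Let $a$ be a vector and $v_1,\dots,v_M$ unit vectors in a real inner product space, and let $\eta>0$. There is a sum $w$ of at most $\|a\|^2/\eta^2$ terms $\pm\eta v_i$, repetitions allowed, with $|\langle a-w,v_i\rangle|\le\eta$ for all $i$.
\end{lemma}

\begin{proof}
Start from $w=0$. As long as some $v\in\{\pm v_1,\dots,\pm v_M\}$ has $\langle a-w,v\rangle>\eta$, add $\eta v$ to $w$. Each step lowers $\|a-w\|^2$ by $2\eta\langle a-w,v\rangle-\eta^2>\eta^2$, so there are at most $\|a\|^2/\eta^2$ steps.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:tables}}
\label{app:tables}

Put $\eta=\gamma/8$ and consider $h=h_{U,\phi}\in\cG$.

\paragraph{Rounding the encoding.}
Cut $[-\pi,\pi]$ into $q=1+\lfloor16\pi EH\sqrt L/\gamma\rfloor$ equal intervals, and let $\phi'_j$ be the midpoint of an interval containing $\phi_j$. Replacing $\phi_j$ by $\phi'_j$ moves the gate $e^{\iu H_j\phi_j}$ by at most $\snorm{H_j}\pi/q$ in spectral norm. Replacing the gates one at a time therefore moves $\psi(x;\phi)$ by at most $\sum_j\snorm{H_j}\pi/q\le\pi H\sqrt L/q\le\eta/(2E)$. For unit vectors $u,v$,
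\begin{equation}
\label{eq:lip}
|u^\dagger E_cu-v^\dagger E_cv|=|(u-v)^\dagger E_cu+v^\dagger E_c(u-v)|\le2E\,\|u-v\|_2 .
\end{equation}
Hence $|h_{U,\phi}(x)_c-h_{U,\phi'}(x)_c|\le\eta$ for all $x$ and $c$.

\paragraph{Replacing the unitary.}
Hermitian matrices form a real inner product space under $\langle A,B\rangle=\tr(AB)$, and the density matrices $\rho_i=\psi(x_i;\phi')\psi(x_i;\phi')^\dagger$ are unit vectors in it. We have $h_{U,\phi'}(x_i)_c=h_{\Uref,\phi'}(x_i)_c+\langle A_c,\rho_i\rangle$, where
\begin{equation*}
A_c=U^\dagger E_cU-\Uref^\dagger E_c\Uref=(U-\Uref)^\dagger E_cU+\Uref^\dagger E_c(U-\Uref).
\end{equation*}
The last expression shows that $\|A_c\|_2\le2\beta\snorm{E_c}$. By Lemma~\ref{lem:perceptron}, some sum $w_c$ of at most $T_c=\lfloor4\beta^2\snorm{E_c}^2/\eta^2\rfloor$ terms $\pm\eta\rho_i$ satisfies $|\langle A_c-w_c,\rho_i\rangle|\le\eta$ for all $i$. The table
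\begin{equation*}
s_{ic}=h_{\Uref,\phi'}(x_i)_c+\langle w_c,\rho_i\rangle
\end{equation*}
is then within $2\eta=\gamma/4$ of $h(x_i)_c$ in every entry.

\paragraph{Counting.}
This table is determined by $\phi'$ and $w_1,\dots,w_k$. There are $q^L$ choices of $\phi'$. Given $\phi'$, each $w_c$ is a sum of exactly $T_c$ terms, each of which is zero or one of the $4m$ matrices $\pm\eta\rho_i$. Since $\sum_cT_c\le256\beta^2E^2/\gamma^2$, the number of tables is at most $q^L(4m+1)^{\sum_cT_c}\le e^K$. \qed

\subsection{From Score Tables to the Risk}
\label{app:swap}

Let $z_1,\dots,z_m$ be the training sample and $z_{-1},\dots,z_{-m}$ an independent copy, with $z_i=(x_i,y_i)$. Write $f_h^r(i)=\ind\big(\cM(h(x_i),y_i)\le r\big)$ and $\Gamma=\sup_{h\in\cG}\big(R(h)-\widehat R_\gamma(h)\big)$.\footnote{For measurability, take all suprema over a countable set of hypotheses whose triples $(U,\phi,R(h_{U,\phi}))$ are dense among all such triples. This leaves $\Gamma$ unchanged, because on a given sample a sufficiently small change of $(U,\phi)$ cannot increase $\widehat R_\gamma$.} A misclassified point has margin at most zero, so $R(h)\le\bbE f_h^0(-i)$. Let $\varepsilon_1,\dots,\varepsilon_m$ be uniform random signs, independent of each other and of the data. For $t>0$,
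\begin{align}
\bbE\,e^{tm\Gamma}
&\le\bbE_z\sup_h\exp\Big(t\sum_{i=1}^m\big[f_h^0(-i)-f_h^\gamma(i)\big]\Big)\notag\\
&=\bbE_z\,\bbE_\varepsilon\sup_h\exp\Big(t\sum_{i=1}^m\big[f_h^0(-\varepsilon_ii)-f_h^\gamma(\varepsilon_ii)\big]\Big).
\label{eq:swap}
\end{align}
The first line is Jensen's inequality over the copy. The second holds because swapping $z_i$ with $z_{-i}$ preserves the joint distribution.

Now fix the $2m$ points and take the list from Lemma~\ref{lem:tables}, which does not depend on $\varepsilon$. A table with rows $s_i$ defines bits $p_i=\ind\big(\cM(s_i,y_i)\le\gamma/2\big)$ for $i=\pm1,\dots,\pm m$. If the table approximates $h$, then its margins are within $\gamma/2$ of those of $h$, so
\begin{equation*}
f_h^0(i)\le p_i\le f_h^\gamma(i)\qquad\text{for all }i.
\end{equation*}
The $i$th bracket in \eqref{eq:swap} is thus at most $\varepsilon_i(p_{-i}-p_i)$. Bounding the supremum by a sum over the list, the inner expectation in \eqref{eq:swap} is at most
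\begin{equation*}
\sum_p\bbE_\varepsilon\exp\Big(t\sum_{i=1}^m\varepsilon_i(p_{-i}-p_i)\Big)\le e^K(\cosh t)^m\le e^{K+mt^2/2}.
\end{equation*}
Markov's inequality gives $\Pr[\Gamma>t]\le e^{-mt^2}\,\bbE\,e^{tm\Gamma}\le e^{K-mt^2/2}$. For $t=\sqrt{2(K+\ln(1/\delta))/m}$ the right-hand side equals $\delta$, which proves Theorem~\ref{thm:main}. \qed

\section{Comparison of Logarithmic Factors}
\label{app:logs}

In the setting of Theorem~\ref{thm:rhp}, put $\tau=bE/\gamma$ and $\Lambda=1+\ln\big(\sqrt m/(\tau\sqrt n)\big)$. For $\tau\ge1/4$ and $m\ge144\,\tau^2\ln(4N^2)$, the Rademacher estimate of \citet[Theorem~3]{ryu2026margin} yields Theorem~\ref{thm:rhp} with the explicit complexity term
\begin{equation*}
O\left(\tau\Lambda\sqrt{\frac nm}
+\sqrt{\frac Lm\Big(1+\ln\Big(1+\frac{8\pi EH\sqrt L}\gamma\Big)\Big)}
+\sqrt{\frac{\ln(2/\delta)}m}\right).
\end{equation*}
Our argument does not pass through the Rademacher complexity, but it recovers this risk bound too. The last two terms of \eqref{eq:cor} already have the required order. The sample-size condition implies $m\ge\tau^2n$ and $\Lambda\ge1$, so the first term is covered by the following statement.

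\begin{proposition}
If $m\ge\tau^2n$, the term containing $b$ in \eqref{eq:cor} may be replaced by $O\big(\tau\sqrt{n\Lambda/m}\big)$, with an absolute constant.
\end{proposition}

\begin{proof}
If $\tau\le N^2$, then $\ln(4m+1)\le\ln5+2(\Lambda-1)+\ln(\tau^2n)\le2\Lambda+4n\le6n\Lambda$, so the claim follows directly from \eqref{eq:cor}.

If $\tau>N^2$, we can round $U$ itself. The $2N^2$ real coordinates of $U-\Uref$ lie in $[-b,b]$. Cut this interval into $J=\lceil64N\tau\rceil$ equal parts, and choose one member of $\UQ$ from each occupied cell of the product partition. Every $U$ is within Frobenius distance $\sqrt2N\cdot2b/J\le\gamma/(16E)$ of a chosen $U'$. By \eqref{eq:lip} and the rounding of $\phi$, the $q^LJ^{2N^2}$ or fewer tables $h_{U',\phi'}(x_i)_c$ approximate every $h\in\cG$ to within $\gamma/4$. Appendix~\ref{app:swap} therefore applies with the first term of $K$ replaced by $2N^2\ln J\le2\tau\ln(65\tau^2)=O(\tau^2)$.
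\end{proof}

\end{document}
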